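# Sharp Bayes Regret for Contextual Dynamic Pricing using the Proportional Hazards Model with Independent Hazard Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Choi and Chae study pricing on a grid of $K\asymp T^\gamma$ prices under the Cox model. They place independent gamma priors on the baseline hazard and obtain the worst-case regret exponent $\min\{(1+\gamma)/2,2/3\}$. We determine how far regret can be lowered when the hazard is actually drawn from the prior. For their gamma prior, and bounded i.i.d. covariates that spread the optimal price over an interval, every policy has Bayes regret
$$\widetilde\Omega\big(\min\{K^{4/3},\,K^{1/6}T^{1/2},\,TK^{-2/3}\}\big).$$
This bound is attained when the regression coefficient is known. It is not monotone in $K$ and peaks at $T^{3/5}$.

We then allow any prior with independent hazard increments, conditioned on a bound for the cumulative hazard that has constant prior probability. For bounded covariates and a bounded unknown coefficient in $\mathbb R^d$, Thompson sampling has Bayes regret $\widetilde O(\min\{\sqrt{KT},T^{3/5}\}+\sqrt{dT})$. Without covariates it has Bayes regret $\widetilde O(\sqrt T)$. No smoothness, unimodality or stationarity is assumed, and the contextual bound has the optimal exponent in $T$ for every $\gamma\in(0,1]$.

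## 1 Introduction

In contextual dynamic pricing, a seller observes a covariate $X_t$, posts one of $K$ prices and learns only whether the customer buys. Under the Cox proportional hazards (PH) model, the purchase probability at price $p$ is $S_0(p)^{\exp(X_t^\top\beta)}$. Kim, Choi and Chae [9] propose a Bayesian algorithm for this problem. They state a regret bound of $\widetilde O(\min\{\sqrt{KT},T^{2/3}\}+\sqrt{dT})$ and give a worst-case lower bound with the same exponent in $T$.

Their prior and their lower bound describe different demand curves. The lower bound hides a narrow bump in a flat revenue curve, so an unusually small hazard increment must be cancelled by a large one nearby. The prior makes the increments independent, and such cancellations are then rare. This raises two questions. How small can regret be if the prior is correct? And can any prior with independent increments produce the worst-case rate?

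We answer both, up to logarithmic factors, under the assumptions of Section 2.

- We prove a lower bound for every policy under the gamma prior of [9]. Its exponent is $\min\{4\gamma/3,\ 1/2+\gamma/6,\ 1-2\gamma/3\}$, with transitions at $\gamma=3/7$ and $\gamma=3/5$. We match it for all $\gamma$ when $\beta$ is known, and between the transitions when $\beta$ is unknown and $d$ is fixed.
- We bound the Bayes regret of Thompson sampling uniformly over independent hazard priors satisfying (P1). The increments may have atoms, rare jumps and different laws at different prices.
- We show that for fixed $d$ the hardest such prior has Bayes regret $\min\{\sqrt{KT},T^{3/5}\}$. Hence none is least favorable when $\gamma>1/5$. Without covariates, none is least favorable for any $\gamma>0$.

Table 1: Regret rates for fixed $d$, up to logarithmic factors.

| Source | Criterion | Rate |
|---|---|---|
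| [9] | Worst case | $\min\{\sqrt{KT},T^{2/3}\}$ |
| This work | Bayes, hardest prior in (P1) | $\min\{\sqrt{KT},T^{3/5}\}$ |
| This work | Bayes, any prior in (P1), no covariates | at most $\sqrt T$ |
| This work | Bayes, gamma prior of [9], known $\beta$, (A2) | $\min\{K^{4/3},K^{1/6}T^{1/2},TK^{-2/3}\}$ |

Section 2 gives the model and the priors. Section 3 counts near-optimal prices, Section 4 describes the policies, and Section 5 states the regret bounds. All proofs are in the appendix.

### 1.1 Notation

Let $[K]=\{1,\dots,K\}$ and $\ell=\lceil\log^2(KT)\rceil$. Positive constants $c,C$ depend only on the constants in the assumptions, and $T$ is larger than such a constant. We write $a\lesssim b$ for $a\le C\ell^Cb$, so this symbol hides logarithms. We write $a\asymp b$ for $cb\le a\le Cb$. A quantity is *negligible*, written $\mathrm{neg}$, if it is at most $(KT)^Ce^{-c\ell}$. A *dyadic* number is an integer power of two.

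### 1.2 Related works

The worst-case theory of posted prices goes back to [10], and the PH pricing model to [2]. In linear valuation models, the rate $T^{3/5}$ is known under second-order smoothness, with strong unimodality [15, 5] or without it [6]. Here it follows from independence under the prior, even for discontinuous demand. Thompson sampling with a parametric prior on customer segments is studied in [13].

The closest Bayesian results concern Brownian motion without covariates. Grill, Valko and Munos [7] bound its expected number of near-optimal points. Wang, Tan and Scarlett [16] show that its Bayes regret is $\sqrt T$ up to logarithms. Lemma 3.1 extends the counting result to arbitrary independent increments and to a continuum of hazard ratios.

We use the information-theoretic method of [14], the idea of quantizing the parameter from [4], the elliptical potential inequality [1] and the zooming argument [11]. Lemma 3.1 is in the spirit of the isolation lemma [12]. The cube-root scale in Lemma 3.3 is familiar from Brownian motion with parabolic drift [8].

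## 2 Preliminaries

### 2.1 Basic setup

The prices $g_1<\dots<g_K$ lie in $[p_{\min},p_{\max}]\subset(0,\infty)$. The baseline cumulative hazard is $\Lambda_k=\xi_1+\dots+\xi_k$ with $\xi_j\ge0$, and the parameter is $\theta=(\xi,\beta)$. In round $t$ the seller sees $X_t$, chooses $A_t\in[K]$ and observes a Bernoulli variable $Y_t$ with mean $S_t(A_t)$, where
$$S_t(k)=e^{-w_t\Lambda_k},\qquad w_t=e^{X_t^\top\beta}.$$
We always assume the following.

**(A1)** $\|\beta\|_2\le B$ and $\|X_t\|_2\le L$. The covariate sequence is generated before the sales begin, independently of $\theta$.

The regret in round $t$ is $r(t)=\max_kg_kS_t(k)-g_{A_t}S_t(A_t)$. The *Bayes regret* is $\mathbb E\sum_{t\le T}r(t)$ with $\theta$ drawn from a prior $\Pi$. Its infimum over all policies, which may depend on $\Pi$ and $T$, is $\mathrm{BR}^*(\Pi)$.

Put $W=e^{BL}$, $U=[1/W,W]$, $u_t=1/w_t\in U$ and $s_k=\log g_k$. Define
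$$Z_u(k)=us_k-\Lambda_k,\qquad G_u(k)=\max_jZ_u(j)-Z_u(k).$$
We call $G_u(k)$ the *gap*. The revenue of price $k$ is $\exp(w_tZ_{u_t}(k))$. Hence, whenever $\Lambda_K$ is bounded by a constant,
$$r(t)\asymp G_{u_t}(A_t).\tag{1}$$

### 2.2 Prior

Let $\Pi_0$ be a product law for $(\xi_1,\dots,\xi_K)$, with expectation $\mathbb E_0$. The coefficient $\beta$ is independent of $\xi$ and has an arbitrary prior on the ball in (A1). We consider two settings.

**(P1)** The law of $\xi$ is $\Pi_0$ conditioned on $\Lambda_K\le\bar\Lambda$, and $\Pi_0(\Lambda_K\le\bar\Lambda)\ge c_0$, for constants $\bar\Lambda,c_0>0$.

**(P2)** The grid is $g_k=p_{\min}+k\delta$ with $K=\lfloor(p_{\max}-p_{\min})/\delta\rfloor\asymp T^\gamma$ and $\gamma\in(0,1]$. The variables $\xi_k/\delta$ are i.i.d. gamma with shape $\alpha$ and fixed mean $\mu$.

The product laws in (P1) include the grid restrictions of all neutral-to-the-right priors [3], such as Dirichlet and gamma processes. The conditioning keeps $S_0$ away from zero, as is also assumed in [9]. With fixed $\alpha$, (P2) is the hazard prior of the algorithm in [9]. We take $\alpha$ fixed unless stated otherwise.

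Under the prior mean hazard in (P2), the best unconstrained price is $\bar p_t=u_t/\mu$. Our lower bound uses an analogue of assumption (B2) of [9].

**(A2)** The covariates are i.i.d. There are a nondegenerate closed interval $J\subset(p_{\min},p_{\max})$ and $c_1>0$ such that, for a set of $\beta$ of prior probability at least $c_1$, the law of $\bar p_t$ dominates $c_1$ times Lebesgue measure on $J$.

## 3 Near-optimal prices under the prior

Write $|U|$ for the length of $U$, and define
$$\mathcal N(a)=\{k:G_u(k)\le a\text{ for some }u\in U\},$$
$$V=\mathbb E_0|\mathcal N(0)|\in[1,K],\qquad m(\sigma)=\min\{V,\,1+\sqrt{|U|/\sigma}\}.$$

We measure distance along the grid by the randomness of the increments. For a scale $\sigma>0$ and an independent copy $\xi'$ of $\xi$, the *activity* of $j$ is
$$v_j=v_j(\sigma)=\mathbb E_0\min\{1,(\xi_j-\xi_j')^2/\sigma^2\}.$$
Cut $[K]$ from the left into intervals with total activity in $[\ell^3,\ell^3+1]$, allowing the last to have less. These deterministic intervals are the *$\sigma$-blocks*.

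**Lemma 3.1.** *For every product law $\Pi_0$, $\sigma>0$ and $h\ge1$, the expected number of $\sigma$-blocks meeting $\mathcal N(h\sigma)$ is at most $Ch^2m(\sigma)$. If $U$ is replaced by one of its points, the bound is $Ch^2$.*

An optimal price can still hide between two nearby jumps inside a block. Let $\bar\xi_j$ be a median of $\xi_j$, and call $j$ a *$\sigma$-jump* if $|\xi_j-\bar\xi_j|>\sigma$. For $q\le1$, the *$q$-cells* of a block are the level sets of $k\mapsto\lfloor q^{-1}\sum_{j\le k}v_j\rfloor$ in it. A block has at most $C\ell^3/q$ cells.

The *interior* of a cell consists of all its indices but the first, and has activity below $q$. A cell is *bad* if its interior contains at least two $\sigma$-jumps.

**Lemma 3.2.** *Let $\Pi_0$ be a product law whose increments are bounded by a constant. For dyadic $\sigma,q\in[(KT)^{-2},1]$, the expected number of bad $q$-cells meeting $\mathcal N(0)$ is $\lesssim q\,m(\sigma)$.*

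For the gamma prior, put $N=\alpha K$ and $H=\ell N^{-1/3}$, and let $k_u$ maximize $\mathbb E_0Z_u(k)$. Let $\mathcal R$ be the event that
$$|\Lambda_k-\Lambda_j-\mu\delta(k-j)|\le\ell\mu\delta\big(\sqrt{(k-j)/\alpha}+1/\alpha\big)\quad\text{for all }0\le j<k\le K.$$
By Bernstein's inequality for gamma variables, $\mathcal R$ fails with negligible probability.

**Lemma 3.3.** *Assume (P2).*

*(a) Let $\alpha$ vary subject to $T^c\le N\le K^3$. On $\mathcal R$, for all $u\in[1/(2W),2W]$, we have $G_u(k_u)\lesssim N^{-2/3}$, and $G_u(k)\ge N^{-2/3}$ whenever $|g_k-g_{k_u}|>H$.*

*(b) For fixed $\alpha$, we have $V\lesssim K^{1/3}$.*

## 4 Pricing algorithms

**Thompson sampling.** In each round, draw a parameter from the exact posterior and post its optimal price for $X_t$. Ties go to the smallest index. The blocks and cells are used only in the analysis.

**Optimistic pricing.** We use this policy under (P2) with known $\beta$. For an interval $I\subset[K]$, let $n_t(I)$ count the posts in $I$ before round $t$. Let $\mathcal C_t$ consist of all $\xi'\in\mathcal R$ such that
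$$\Big|\sum_{s<t:\,A_s\in I}\big(Y_s-e^{-w_s\Lambda'_{A_s}}\big)\Big|\le\sqrt{\ell\,n_t(I)}\quad\text{for every interval }I.$$
Post an index maximizing $\max_{\xi'\in\mathcal C_t}(u_ts_k-\Lambda_k')$, or any index if $\mathcal C_t$ is empty.

## 5 Regret analysis

### 5.1 Regret upper bound

**Theorem 5.1.** *Under (A1) and (P1), on any grid, Thompson sampling satisfies*
$$\mathbb E\sum_{t\le T}r(t)\lesssim\min\{\sqrt{VT},\,T^{3/5}\}+\sqrt{dT},$$
*where $V\le K$. Without covariates, the bound is $\lesssim\sqrt T$. The constants depend only on $B,L,p_{\min},p_{\max},\bar\Lambda$ and $c_0$.*

The main difficulty is an optimum that can be separated from the jumps on one side only by cells of activity $q$. Finding it costs a factor $1/q$ in the information ratio. By Lemma 3.2, the total information about such optima is smaller by a factor $q$. The proof tracks this information separately for each $q$, so the two factors cancel.

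**Theorem 5.2.** *Under (A1) and (P2), $\mathrm{BR}^*(\Pi)\lesssim K^{1/6}T^{1/2}+\sqrt{dT}$. If $\beta$ is known and the covariates are i.i.d., then*
$$\mathrm{BR}^*(\Pi)\lesssim\min\{K^{4/3},\,K^{1/6}T^{1/2},\,TK^{-2/3}\}.$$

### 5.2 Regret lower bound

**Theorem 5.3.** *Under (A1), (A2) and (P2), even if $\beta$ is revealed to the seller,*
$$\mathrm{BR}^*(\Pi)\gtrsim\min\{K^{4/3},\,K^{1/6}T^{1/2},\,TK^{-2/3}\}.$$

Informally, the customers split into $K^{1/3}$ groups that need different parts of the grid. Each group contributes the square root of its size, which gives the middle term. On sparse grids, a group resolves neighboring prices after paying about $K$. On dense grids, the prior concentrates so strongly that learning is not worthwhile.

**Theorem 5.4.** *Let $BL>0$ and $d\ge1$, and take the grid of (P2) with any $\gamma\in(0,1]$. For every large $T$, there are i.i.d. covariates and a known $\beta$ satisfying (A1), and a prior satisfying (P1) with $\bar\Lambda=4$ and $c_0=1/2$, such that*
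$$\mathrm{BR}^*(\Pi)\gtrsim\min\{\sqrt{KT},\,T^{3/5}\}.$$

These results concern regret averaged over the prior, so they do not change the worst-case rate. We do not optimize logarithms or prove optimality in $d$. For the gamma prior with unknown $\beta$, the exact exponent remains open outside $3/7\le\gamma\le3/5$.

# Appendix

Theorem 5.1 uses Lemmas 3.1, 3.2, C.1 and C.2. Theorem 5.2 also uses Lemmas 3.3 and C.3. The lower bounds need only Lemma 3.3(a).

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

First let $h=1$. All but three blocks have two neighbors of activity at least $\ell^3$. Fix such a block $i$, and let $\psi(x)=\max\{-1,\min\{1,x/\sigma\}\}$. Perturb the coordinates independently as follows.

- In block $i+1$, replace $\xi_j$ by $\xi_j'$ with probability $\ell^{-2}\psi(\xi_j'-\xi_j)_+$. This only raises increments.
- In block $i-1$, replace $\xi_j$ by $\xi_j'$ with probability $\ell^{-2}\psi(\xi_j-\xi_j')_+$. This only lowers increments.

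A perturbed coordinate has density $1\pm\ell^{-2}f_j$ with respect to its original law, where $f_j(x)=\mathbb E_0\psi(x-\xi_j')$. We have $|f_j|\le1$, $\mathbb E_0f_j=0$ and $\mathbb E_0f_j^2\le v_j$.

Let $Q$ be the perturbed law. Its log likelihood ratio is at most $\sum_j\pm\ell^{-2}f_j$. Under $Q$, this sum has mean and variance at most $C/\ell$. By Bernstein's inequality it exceeds $1$ with negligible probability. Thus $Q(F)\le e\,\Pi_0(F)+\mathrm{neg}$ for every event $F$.

If $\Delta_j$ is the change in coordinate $j$, then $\min\{1,|\Delta_j|/\sigma\}$ has mean $\ell^{-2}v_j/2$. These means sum to at least $\ell/2$ in each neighboring block. By Chernoff's bound, both blocks change by at least $2\sigma$ in total, except with negligible probability.

Call block $i$ *exposed* if it contains a $k$ such that, for some $u\in U$,
$$Z_u(k)\ge Z_u(j)+\sigma\quad\text{for every $j$ outside blocks }i-1,\ i,\ i+1.$$
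The two changes add at least $2\sigma$ to each of these differences $Z_u(k)-Z_u(j)$. Therefore
$$\Pi_0(\text{block $i$ meets }\mathcal N(\sigma))\le e\,\Pi_0(\text{block $i$ is exposed})+\mathrm{neg}.$$

Suppose $n$ exposed blocks have indices in one residue class modulo $3$. Their triples are disjoint and each contains a point of $\mathcal N(0)$, so $n\le|\mathcal N(0)|$. For consecutive ones with witnesses $(k,u)$ and $(k',u')$, adding the two defining inequalities gives
$$(u'-u)(s_{k'}-s_k)\ge2\sigma.$$
By Cauchy–Schwarz, $(n-1)\sqrt{2\sigma}\le\sqrt{|U|(s_K-s_1)}$. This proves the case $h=1$, also when $U$ is a point.

For $h>1$, we have $v_j(\sigma)\le h^2v_j(h\sigma)$. An $h\sigma$-block therefore meets at most $2h^2+2$ of the $\sigma$-blocks. Apply the first case at scale $h\sigma$. ∎

### A.2 Proof of Lemma 3.2

An independent copy falls on the opposite side of the median, or on it, with probability at least $1/2$. Hence
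$$\mathbb E_0\min\{1,(\xi_j-\bar\xi_j)^2/\sigma^2\}\le2v_j.$$
In particular, $j$ is a $\sigma$-jump with probability at most $2v_j$.

Let $b_k$ be the sum over $j\le k$ of the mean of $\xi_j$ clipped to $[\bar\xi_j-\sigma,\bar\xi_j+\sigma]$. Let $\Omega$ be the event that, at every dyadic scale $\sigma\in[(KT)^{-2},C]$, each block has at most $5\ell^3$ jumps and
$$|\Lambda_{k'}-\Lambda_k-(b_{k'}-b_k)|\le\ell^2\sigma\tag{2}$$
for all $k<k'$ in one block with no jump in $(k,k']$. The clipped variables in a block have total variance at most $C\ell^3\sigma^2$. Bernstein's inequality and a union bound give $\Pi_0(\Omega^c)=\mathrm{neg}$.

For a $q$-cell $I$ and dyadic $\tau\ge\sigma$, let $D_{I,\tau}$ be the event that $I$ meets $\mathcal N(3\tau)$ and contains a $\tau$-jump. On $\Omega$, a $\tau$-block meets at most $5\ell^3+2$ cells containing a $\tau$-jump. Lemma 3.1 therefore gives
$$\sum_I\Pi_0(D_{I,\tau})\lesssim m(\tau)\le m(\sigma).\tag{3}$$
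Taking $\tau=\sigma$ proves the lemma for $q>1/4$.

Now let $q\le1/4$, and suppose $I$ is bad and meets $\mathcal N(0)$. Of two interior jumps, let $j$ be the smaller in size. Choose dyadic $\tau\ge\sigma$ with $\tau<|\xi_j-\bar\xi_j|\le2\tau$.

Changing one increment by $x$ changes every gap by at most $|x|$. So the following event $E_{j,\tau}$ holds: $I\setminus\{j\}$ contains a $\tau$-jump, and $I$ meets $\mathcal N(2\tau)$ after $\xi_j$ is reset to $\bar\xi_j$.

This event is independent of $\xi_j$. Together with $|\xi_j-\bar\xi_j|\le\sigma$, which has probability at least $1-2q\ge1/2$, it implies $D_{I,\tau}$. Summing over interior $j$,
$$\Pi_0(I\text{ is bad and meets }\mathcal N(0))\le\sum_\tau\sum_j2v_j(\sigma)\,\Pi_0(E_{j,\tau})\le4q\sum_\tau\Pi_0(D_{I,\tau}).$$
There are $O(\log(KT))$ scales $\tau$, so (3) completes the proof. ∎

### A.3 Proof of Lemma 3.3

**(a)** The sequence $\mathbb E_0Z_u(k)$ has second differences at most $-c\delta^2$. With $x=|g_k-g_{k_u}|$, on $\mathcal R$ we obtain
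$$Z_u(k_u)-Z_u(k)\ge c\,x(x-\delta)-C\ell\big(\sqrt{x/N}+1/N\big).$$
Since $H\ge2\delta$, the right side exceeds $N^{-2/3}$ for $x>H$. For $x\le H$ it is at least $-C\ell^{3/2}N^{-2/3}$. Both claims follow.

**(b)** Fix $k$. Use the map $\Phi$ of Lemma C.3 with $n=\lceil3H/\delta\rceil$ and $y=\ell^{-1}n^{-1/2}$, so that $1/y\lesssim K^{1/3}$. By that lemma, both $\xi$ and $\Phi\xi$ lie in $\mathcal R$ except with negligible probability.

Suppose they do, and that $k$ is optimal under $\xi$ for some $u\in U$. Then
$$\Lambda_k-\Lambda_j\le u(s_k-s_j)\quad(j<k),\qquad\Lambda_j-\Lambda_k\ge u(s_j-s_k)\quad(j>k).$$
For $|j-k|\le n$, the map multiplies the left sides by $e^{-y}$ and $e^y$, respectively. Under $\Phi\xi$, price $k$ is therefore at least as good as all these $j$, for every $u'\in[e^{-y}u,e^yu]$.

We have $|g_{k_{u'}}-g_{k_u}|\le Cy+2\delta\le H$. By (a), every optimum for $u'$ under $\Phi\xi$ is then within $3H$ of $g_k$. So $k$ is optimal under $\Phi\xi$ on a subinterval of $[1/(2W),2W]$ of logarithmic length $2y$.

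For any increment vector, at most $C/y$ indices have this property, because the functions $u\mapsto Z_u(k)$ have distinct slopes. Apply Lemma C.3 to its indicator and sum over $k$. This gives $V\le C/y+\mathrm{neg}\lesssim K^{1/3}$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Condition on the covariate sequence. Cap every increment under $\Pi_0$ at $\bar\Lambda+1+W\log(p_{\max}/p_{\min})$. This changes neither $\Pi$ nor $\mathcal N(0)$. Lemmas 3.1 and 3.2 now apply, and they hold under $\Pi$ at the cost of a factor $1/c_0$.

Fix a dyadic $\sigma_0\in[T^{-1},\ell^{-3}]$ and put $m=m(\sigma_0)$. All scales $\sigma$ below are dyadic and lie in $[\sigma_0,\ell^{-3}]$. We show that
$$\mathbb E\sum_tr(t)\lesssim\sqrt{T(m+d)}+T\sigma_0.\tag{4}$$
The choices $\sigma_0\asymp T^{-1}$ and $\sigma_0\asymp T^{-2/5}$ then give the theorem. Without covariates, we may take $d=0$ and $U=\{1\}$, so $m=1$.

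**Step 1: local codes.** At scale $\sigma$, let $q(k)$ be the largest dyadic $q\in[(KT)^{-2},1]$ for which the $q$-cell of $k$ is not bad. Let $\Omega'$ be the part of $\Omega$ on which $q(k)$ exists for all $k\in\mathcal N(0)$ and all scales. Lemma 3.2 at the smallest $q$ gives $\Pi(\Omega'^c)\lesssim T^{-2}$.

A *label* is a triple $z=(\sigma,i,q)$, where $i$ is a $\sigma$-block. Let $F_z$ be the event that $\Omega$ holds and block $i$ contains some $k\in\mathcal N(0)$ with $q(k)=q$. For fixed $\sigma$ and $q$,
$$\sum_i\Pi(F_z)\lesssim qm.\tag{5}$$
For $q=1$ this follows from Lemma 3.1. For $q<1$, the $2q$-cell of $k$ is bad, and Lemma 3.2 applies.

Define the code $\Theta_z$ to be empty off $F_z$. On $F_z$, it records the jump positions in block $i$, together with $\lfloor\Lambda_k/\sigma\rfloor$ at each jump and at the first index of the block. It takes at most $e^{C\ell^4}$ values. Write $\eta=\ell^2\sigma$. By (2), two parameters with the same nonempty code have cumulative hazards within $3\eta$ throughout the block.

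The global code $\Theta$ consists of all $\Theta_z$ and the nearest point to $\beta$ in a $\sigma_0$-net of size at most $(1+2B/\sigma_0)^d$. The entropy of $\Theta_z$ is $\lesssim\Pi(F_z)+\mathrm{neg}$. By (5), the entropy of $\Theta$ is $\lesssim m+d$.

**Step 2: total information.** Let $\mathcal H_t$ be the history before round $t$, and let $\pi_t$ be the conditional law of $A_t$. Let $\bar S_t$, $S_t^z$ and $\hat S_t$ be the conditional means of $S_t$ given $\mathcal H_t$, $(\mathcal H_t,\Theta_z)$ and $(\mathcal H_t,\Theta)$, respectively. Put $\|f\|_{t,z}^2=\sum_{k\in i}\pi_t(k)f(k)^2$ and
$$\mathcal E_{t,z}=\mathbb E\Big[q^{-1}1_{F_z}\|S_t^z-\bar S_t\|_{t,z}^2+\|\hat S_t-\bar S_t\|_{t,z}^2\ \Big|\ \mathcal H_t\Big].$$
Apply Lemma C.1 to every nonempty value of $\Theta_z$ and to every value of $\Theta$. The factor $q^{-1}$ cancels against (5). Each index lies in the blocks of at most $C\ell$ labels. Thus
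$$\sum_{t,z}\mathbb E\,\mathcal E_{t,z}\lesssim m+d.\tag{6}$$

**Step 3: choosing the scale.** Fix $t$ and drop it from $S$ and $w$. Let $A^*$ be the optimal index under $\theta$. Given $\mathcal H_t$, the index $A_t$ is independent of $\theta$ and has the law of $A^*$. Hence
$$\mathbb E\,r(t)=\mathbb E\big[g_{A^*}(S-\bar S)(A^*)\big]\le p_{\max}\,\mathbb E|S-\bar S|(A^*).\tag{7}$$

Let $\theta'$ be a conditionally independent posterior draw, and let $G'$ be its gap function for $X_t$. The pair $(\theta',A^*)$ has the law of $(\theta,A_t)$. By (1),
$$\mathbb E\,G'(A^*)\le C\,\mathbb E\,r(t).\tag{8}$$

Let $\sigma^*$ be the largest dyadic number not exceeding $\max\{\sigma_0,\ell^{-4}G'(A^*)\}$. The events
$$E_z=\Omega'\cap\{\sigma^*=\sigma,\ A^*\in i,\ q(A^*)=q\}\subset F_z$$
partition $\Omega'$. Let $\mathcal L$ be the set of labels whose block contains a $k$ with $G'(k)\le2\ell^4\sigma$. It depends only on $\theta'$, and $E_z$ can occur only for $z\in\mathcal L$.

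Marginally, $\theta'$ has law $\Pi$, so its hazard ratio is independent of its increments. The single-point case of Lemma 3.1 gives $\mathbb E|\mathcal L|\lesssim1$.

In Steps 4 and 5, we condition on $(\mathcal H_t,\theta')$. Then $\mathbb P(E_z,A^*=k)\le\pi_t(k)$.

**Step 4: error explained by the local code.** On $E_z$, the $q$-cell $I$ of $A^*$ has at most one interior jump. So $(\min I,A^*]$ or $(A^*,\max I]$ has no jump. Partition $E_z$ into at most $C\ell^3/q$ events according to the cell and a side without jumps.

Consider one such event with no jump on the left. Put $k_0=\min I$ and $x_k=b_k-b_{k_0}$. For $k_0\le k\le A^*$, inequality (2) and the accuracy of the code give $|x_k|\le\bar\Lambda+1$ and
$$S^z(k)=\int e^{-w\Lambda_{k_0}}e^{-wx_k}\,\mathbb P(dw\mid\mathcal H_t,\Theta_z)+O(\eta).$$
Expand $e^{-wx_k}$ to degree $\ell$, with negligible remainder. On this range, $S^z(k)-\bar S(k)$ is then within $C\eta$ of $a^\top\phi_k$, where $\|a\|_2\le C$ and
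$$\phi_k=(1,y_k,\dots,y_k^\ell,\bar S(k)),\qquad y_k=x_k/(\bar\Lambda+1).$$
The vectors $\phi_k$ do not depend on $\theta$, so Lemma C.2 applies. For the right side, use $k_0=\max I$ and reverse the order. Summing over the partition with Cauchy–Schwarz gives
$$\mathbb E\big[|S^z-\bar S|(A^*);E_z\big]\le C\ell^{5/2}\sqrt{\mathcal E_{t,z}}+C\ell\eta\,\mathbb P(E_z).\tag{9}$$

**Step 5: error due to the hazard ratio.** Draw $\theta^\circ$ from the posterior given $(\mathcal H_t,\Theta_z)$, conditionally independently of $\theta$. Put $a=|S-S^\circ|(A^*)$. By Jensen's inequality,
$$\mathbb E[|S-S^z|(A^*);E_z]\le\mathbb E[a;E_z].$$
On $F_z$, every $k$ in block $i$ satisfies
$$c|w-w^\circ|\Lambda_k-C\eta\le|S-S^\circ|(k)\le|w-w^\circ|\Lambda_k+C\eta.$$
The global code determines $S$ on this block up to $C\eta$. So $|S-\hat S|\le C\eta$ there, and likewise for $\theta^\circ$. Since $\Lambda$ is nondecreasing, every $k\ge A^*$ in the block satisfies
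$$a\le C|\hat S-\bar S|(k)+C|\hat S^\circ-\bar S|(k)+C\eta.$$
Given $\mathcal H_t$, the parameters $\theta^\circ$ and $\theta$ have the same law. Lemma C.2 in reversed order, with $\phi_k=1$ and $f\equiv a$, now gives
$$\mathbb E\big[|S-S^z|(A^*);E_z\big]\le C\ell\sqrt{\mathcal E_{t,z}}+C\ell\eta\,\mathbb P(E_z).\tag{10}$$

**Step 6: summation.** Add (9) and (10) over $z\in\mathcal L$ and remove the conditioning. By (7) and Cauchy–Schwarz,
$$\mathbb E\,r(t)\le C\ell^{5/2}\Big(\mathbb E|\mathcal L|\sum_z\mathbb E\,\mathcal E_{t,z}\Big)^{1/2}+C\ell^3\,\mathbb E\sigma^*+C\,\Pi(\Omega'^c).$$
By (8), the middle term is at most $C\ell^3\sigma_0+\frac12\mathbb E\,r(t)$. Move the last part to the left, sum over $t$ and use (6). This proves (4). ∎

### B.2 Proof of Theorem 5.2

The event $\Lambda_K\le2\mu(p_{\max}-p_{\min})$ fails with negligible probability. Conditioning on it therefore changes the Bayes regret of any policy negligibly. Theorem 5.1 and Lemma 3.3(b) give the first claim.

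Now let $\beta$ be known. We can use $X_t^\top\beta$ as a scalar covariate, which gives the bound $K^{1/6}T^{1/2}$. Posting $k_{u_t}$ gives $TK^{-2/3}$ by Lemma 3.3(a). It remains to prove the bound $K^{4/3}$ for optimistic pricing.

By Azuma's inequality and a union bound, $\xi\in\mathcal C_t$ for all $t$ except with negligible probability. On this event, suppose a post in an interval $I$ has gap above $a$, where $|I|-1\le c(a/\ell\delta)^2$. By optimism, some $\xi'\in\mathcal C_t$ has $\Lambda_{A_t}-\Lambda'_{A_t}>a$. Both vectors lie in $\mathcal R$, so $\Lambda-\Lambda'\ge a/2$ on $I$. The confidence constraints then give $ca\,n_t(I)\le2\sqrt{\ell n_t(I)}$. Consequently,
$$\text{only the first }Q_a=\lceil C\ell/a^2\rceil\text{ posts in $I$ can have gap above }a.\tag{11}$$

Let $M(a)$ be the expected number of rounds with gap above $a$. By (1), it suffices to prove $aM(a)\lesssim K^{4/3}$ for every dyadic $a\in[1/T,C]$.

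**Gaps $a\ge\delta/\ell^3$.** We have $v_j(a)\ge c\min\{1,\delta^2/a^2\}$. Each $a$-block is thus a union of $\lesssim1$ intervals to which (11) applies. By Lemmas 3.1 and 3.3(b), the expected number of blocks meeting $\mathcal N(2a)$ is $\lesssim K^{1/3}$. Hence $M(a)-M(2a)\lesssim K^{1/3}/a^2$, and $aM(a)\lesssim K^{1/3}/a\lesssim K^{4/3}$.

**Gaps $a<\delta/\ell^3$.** Let $D_u(k)=Z_u(k)-\max_{j\ne k}Z_u(j)$. Given $\xi$, define
$$\chi_k=\mathbb P(-2a\le D_{u_1}(k)<0),\qquad\chi_k^+=\mathbb P(D_{u_1}(k)>2a),\qquad\varrho_k=\min\Big\{1,\frac{\chi_k}{\chi_k^++1/T}\Big\}.$$
Let $\tau_k$ be the round of the $Q_a$-th post of $k$, or $T$ if there is none. Let $M_k$ be the expected number, given $\xi$, of rounds with $D_{u_t}(k)>2a$ and $A_t\ne k$. Then $\sum_k\mathbb EM_k\le M(2a)$.

The event $\{t\le\tau_k\}$ is determined before $X_t$ is seen, so
$$(\chi_k^++1/T)\,\mathbb E[\tau_k\mid\xi]\le Q_a+M_k+1.$$
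For the same reason, the conditional expected number of posts of $k$ up to $\tau_k$ with gap in $(a,2a]$ is at most $\min\{Q_a,\chi_k\mathbb E[\tau_k\mid\xi]\}$. This is at most $2Q_a\varrho_k+M_k/2$: use the first term if $\varrho_k>1/2$ and the second otherwise. By (11),
$$M(a)\le\tfrac32M(2a)+2Q_a\sum_k\mathbb E\varrho_k+\mathrm{neg}.\tag{12}$$

To bound $\mathbb E\varrho_k$, use the map $\Phi$ of Lemma C.3 with $n=\ell^3$ and $y=C'a/\delta$, for a large constant $C'$. We claim that on $\mathcal R$, $D_u(k)\ge-2a$ under $\xi$ implies $D_u(k)>2a$ under $\Phi\xi$.

Fix $j\ne k$, and let $x$ be the sum of those increments between $j$ and $k$ that $\Phi$ rescales. The map raises $Z_u(k)-Z_u(j)$ by at least $yx/2$. Choose $c'$ small and then $C'$ large.

- If $x\ge c'\delta$, the gain exceeds $4a$.
- If $x<c'\delta$, then $|j-k|<n$, because on $\mathcal R$ any $n$ consecutive increments sum to at least $\delta$. Hence $|Z_u(k)-Z_u(j)|\ge u|s_k-s_j|-x\ge c\delta>2a$. This difference is at least $-2a$, so it already exceeds $2a$.

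The claim gives $\chi_k^+(\Phi\xi)\ge\chi_k^+(\xi)+\chi_k(\xi)$ on $\mathcal R$. For $f=\log(1+T\chi_k^+)$, it follows that $f(\Phi\xi)-f(\xi)\ge\varrho_k/2$ on $\mathcal R$. Also $0\le f\le\ell\,1\{k\in\mathcal N(0)\}$. Lemma C.3 yields
$$\sum_k\mathbb E\varrho_k\lesssim yV+\mathrm{neg}\lesssim aK^{4/3}.$$
Now (12) reads $aM(a)\le\frac34\cdot2aM(2a)+C\ell^CK^{4/3}$. Iterating down the dyadic scales completes the proof. ∎

### B.3 Proof of Theorem 5.3

We first prove a bound in which the shape $\alpha$ may vary.

**Lemma B.1.** *Assume (A1), (A2) and (P2), with $T^c\le N=\alpha K\le K^3$. Let $n\ge1$ and $T_0\le T$ be positive integers such that $n\alpha\ge1$ and*
$$h:=n/K\le\ell^{-5}\min\{N^{-1/3},\,N^{4/3}/T_0\}.$$
*Put $\epsilon=\sqrt{h/N}$. Every policy, even one that knows $\beta$, has Bayes regret at least $cT_0\epsilon/\ell$.*

*Proof.* Fix a $\beta$ as in (A2) and a round $t\le T_0$. By (1), it suffices to show that the gap in round $t$ is at least $c\epsilon$ with probability at least $c/\ell$.

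**Many customers need a lightly explored region.** Let $I_k=\{k+1,\dots,k+n\ell\}$. Its prices are within $H$ of $g_k$. Call $k$ *heavy* if $I_k$ has received more than $M=\ell T_0H$ posts before round $t$.

Divide the price range into intervals of length $H$. At most $2T_0/M$ of them have more than $M/2$ posts, and the window of each heavy index meets one of these. So the points within $2H$ of a heavy price have Lebesgue measure at most $7H\cdot2T_0/M=14/\ell$.

The variable $\bar p_t$ is independent of the past. By (A2), with probability at least $c$, it lies in $J$ and no heavy price is within $2H$ of it. Define
$$B_k=\{A_t=k,\ \bar p_t\in J,\ |g_k-\bar p_t|\le2H,\ k\text{ is not heavy}\}.$$
Then
$$\mathbb P(\bar p_t\in J,\ |g_{A_t}-\bar p_t|>2H)+\sum_k\mathbb P(B_k)\ge c.\tag{13}$$
On the first event and $\mathcal R$, Lemma 3.3(a) gives a gap of at least $N^{-2/3}\ge\epsilon$.

**A swap the policy cannot detect.** Fix $k$ with $\mathbb P(B_k)>0$. Since $J$ is interior and $H\to0$, we have $I_k\subset[K]$. Split the increments indexed by $I_k$ into $\ell$ consecutive groups of size $n$.

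Each group sum is gamma with shape $n\alpha\ge1$ and standard deviation $\mu\delta\sqrt{n/\alpha}\asymp\epsilon$. Call a group *low* if its sum is at least half a standard deviation below its mean. This has probability at least an absolute constant, by continuity in the shape and the central limit theorem. So some group is low, except with negligible probability.

Let $\xi^{(i)}$ be obtained by exchanging groups $1$ and $i$. This preserves the prior and leaves $\Lambda$ unchanged outside $I_k$. Inside $I_k$, the change in $\Lambda$ is a difference of two sums of equally many consecutive increments, at most $n$ in each. For $\xi\in\mathcal R$, it is therefore at most $C\ell\epsilon$. The purchase probabilities in $I_k$ are bounded away from $0$ and $1$ under both vectors.

Consider the log likelihood ratio of $\xi$ to $\xi^{(i)}$, accumulated over the first $\lfloor M\rfloor$ posts in $I_k$ before round $t$. On $B_k$, it is the log likelihood ratio of the whole history. Its increments are bounded by $C\ell\epsilon$, and under $\xi$ they have conditional means at most $C\ell^2\epsilon^2$. Moreover,
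$$M\ell^2\epsilon^2=\ell^4T_0hN^{-4/3}\le1/\ell.$$
By Azuma's inequality, it exceeds $1$ with negligible probability. Thus, for $\xi\in\mathcal R$,
$$\mathbb P_\xi(B_k)\le e\,\mathbb P_{\xi^{(i)}}(B_k)+\mathrm{neg}.$$
Integrate over the event that group $i$ is low, and sum over $i$:
$$\mathbb P(B_k)\le e\ell\,\mathbb P(B_k,\ \text{group 1 is low})+\mathrm{neg}.\tag{14}$$

**A low first group forces regret.** On $B_k$, the mean curve has slope $u_t/p-\mu=O(H)$ for $p\in[g_k,g_{k+n}]$. If group $1$ is low, then
$$G_{u_t}(k)\ge Z_{u_t}(k+n)-Z_{u_t}(k)\ge c\epsilon-CHh\ge c\epsilon/2,$$
because $Hh\le\epsilon/\ell$. Summing (14) over $k$ and using (13) proves the lemma. ∎

Now fix $\alpha$, so that $N\asymp K$. Take
$$n_0=\lceil1/\alpha\rceil,\qquad T_0=\min\{T,\lfloor\ell^{-5}N^{4/3}K/n_0\rfloor\}.$$
The value $n=n_0$ is admissible in Lemma B.1. The largest admissible $n$ gives
$$\mathrm{BR}^*(\Pi)\gtrsim\min\{T_0K^{-2/3},\,K^{1/6}T_0^{1/2}\}.$$
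Since $T_0\gtrsim\min\{T,K^{7/3}\}$, the theorem follows. ∎

### B.4 Proof of Theorem 5.4

Take $\mu=2/(p_{\min}+p_{\max})$ and $\beta=(B,0,\dots,0)$. Any law for $u_t$ on $U$ is then allowed by (A1). Let $J$ be a small interval around $1/\mu$ such that $\mu J$ lies in the interior of $U$.

**Case $\gamma\ge1/5$.** Let $u_t$ be uniform on $U$, so (A2) holds. Take the gamma prior with $N=\ell^{-18}T^{3/5}$, and put
$$T_0=\lfloor N^{5/3}\rfloor,\qquad n=\lfloor\ell^{-5}KN^{-1/3}\rfloor.$$
The conditions of Lemma B.1 hold, and it gives Bayes regret $\gtrsim T_0N^{-2/3}\gtrsim T^{3/5}$. The event $\Lambda_K\le4$ fails with negligible probability, so conditioning on it preserves the bound.

**Case $\gamma<1/5$.** We use the standard many-armed testing argument. Let $\xi_j=\mu\delta+\epsilon\zeta_j$ with independent uniform signs $\zeta_j$, where $\epsilon=c\sqrt{K/T}=o(\delta^2)$. Then $\Lambda_K\le4$ always. Let $\mathcal J=\{j:g_j\in J\}$, so $|\mathcal J|\asymp K$. Let $u_t$ be uniform on the values
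$$u^{(j)}=\mu\delta/(s_j-s_{j-1}),\qquad j\in\mathcal J.$$
For $u=u^{(j)}$, the mean of $Z_u(i)-Z_u(i-1)$ is zero at $i=j$, at least $c\delta^2$ for $i<j$ and at most $-c\delta^2$ for $i>j$. The optimum is therefore $j$ if $\zeta_j=-1$ and $j-1$ otherwise. Every other price has gap at least $\epsilon$.

Let $\mathbb P_\pm$ be the law of the history given $(\zeta_j,\zeta_{j+1})=(\pm1,\mp1)$. With the other signs fixed, these two settings differ only in $\Lambda_j$. If $T_j$ counts the posts of $j$, the chain rule gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\epsilon^2\,\mathbb E_+T_j\le4C\epsilon^2\,\mathbb ET_j.$$
At least half of the $j\in\mathcal J$ have $\mathbb ET_j\le2T/|\mathcal J|$. For these $j$ and small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. Given $u_t=u^{(j)}$, the policy thus errs with probability at least $1/8$. By (1), its Bayes regret is at least $cT\epsilon\asymp\sqrt{KT}$. ∎

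## C Technical Lemmas

**Lemma C.1.** *Use the notation of Section B.1. Let $F$ be an event determined by $\theta$ with $\Pi(F)>0$, and put $S_t^F=\mathbb E[S_t\mid\mathcal H_t,F]$. Then*
$$\sum_t\mathbb E\Big[1_F\sum_k\pi_t(k)\big(S_t^F(k)-\bar S_t(k)\big)^2\Big]\le\tfrac12\,\Pi(F)\log\frac1{\Pi(F)}.$$

*Proof.* The law of the full history given $F$ has density at most $1/\Pi(F)$ with respect to its unconditional law. Their Kullback–Leibler divergence is therefore at most $\log(1/\Pi(F))$. The policy has the same conditional action law under both. By the chain rule, the divergence is the sum over $t$ of the expected divergences, given $F$, between Bernoulli laws with means $S_t^F(A_t)$ and $\bar S_t(A_t)$. Apply Pinsker's inequality and multiply by $\Pi(F)$. ∎

**Lemma C.2.** *Let $A$ be a random index in $[K]$, $E$ an event and $\nu_k=\mathbb P(E,A=k)$. For each $k$ with $\nu_k>0$, let $\phi_k\in[-1,1]^D$ be deterministic, where $D\le\ell+2$. Let $f$ be a random function, and let $a$ be a random vector with $\|a\|_2\le C$. Suppose that on $E$ we have $|f(k)-a^\top\phi_k|\le\eta$ for all $k\le A$ with $\nu_k>0$, where $\eta\ge e^{-\ell/2}$. Then*
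$$\mathbb E[|f(A)|;E]\le C\ell\Big(\mathbb E\Big[\sum_{k\le A}\nu_kf(k)^2;E\Big]\Big)^{1/2}+C\ell\eta\,\mathbb P(E).$$
*The same holds with the order of the indices reversed.*

*Proof.* Assume $\mathbb P(E)>0$, and let $\Sigma_k=e^{-\ell}\mathbb P(E)\,\mathrm{Id}+\sum_{j\le k}\nu_j\phi_j\phi_j^\top$. The matrix determinant lemma gives
$$\sum_k\nu_k\phi_k^\top\Sigma_k^{-1}\phi_k=\sum_k\Big(1-\frac{\det\Sigma_{k-1}}{\det\Sigma_k}\Big)\le\log\frac{\det\Sigma_K}{\det\Sigma_0}\le D\log(1+e^\ell)\le C\ell^2.$$
By Cauchy–Schwarz, $\mathbb E[|a^\top\phi_A|;E]\le C\ell\,(\mathbb E[a^\top\Sigma_Aa;E])^{1/2}$. On $E$,
$$a^\top\Sigma_Aa\le2\sum_{k\le A}\nu_kf(k)^2+C\eta^2\,\mathbb P(E),\qquad|f(A)|\le|a^\top\phi_A|+\eta.$$
Combining these inequalities proves the claim. ∎

**Lemma C.3.** *Assume (P2) with fixed $\alpha$. Let $k\in[K]$, $n\ge1$ and $0\le y\le\ell^{-1}n^{-1/2}$. Let $\Phi$ multiply $\xi_j$ by $e^{-y}$ for $k-n<j\le k$ and by $e^y$ for $k<j\le k+n$, ignoring indices outside $[K]$. For every measurable $f$ with $0\le f\le\ell$,*
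$$\mathbb E_0f(\Phi\xi)\le(1+Cy\ell\sqrt n)\,\mathbb E_0f(\xi)+\mathrm{neg}.$$

*Proof.* Write $e^{y_j}$ for the factor applied to $\xi_j$. The log density of the law of $\Phi\xi$ with respect to $\Pi_0$, evaluated at $\Phi\xi$, is
$$\alpha\sum_j\Big[(e^{y_j}-1)\Big(\frac{\xi_j}{\mu\delta}-1\Big)+e^{y_j}-1-y_j\Big].$$
For $\xi\in\mathcal R$, this is at most $C(y\ell\sqrt n+ny^2)\le Cy\ell\sqrt n\le C$. The density is then at most $1+Cy\ell\sqrt n$. The complement of $\mathcal R$ contributes a negligible amount. ∎
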